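# Polynomial-Time Guarantees for Schrödinger Bridges in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Schrödinger Bridge (SB) is the target of a growing family of methods in generative modeling and sampling. Ideal schemes such as Sinkhorn's algorithm are known to approach it at dimension-free rates. Each of their steps, however, updates a function on $\mathbb R^d$, and it has remained open whether the SB can be computed in time polynomial in $d$. We show that it can, at every fixed time horizon, for two classes of marginals given through their unnormalized log-densities. For well-conditioned log-concave marginals, we sample the bridge from any starting point, with error $\delta$ per coordinate, using a number of gradient queries that is polynomial in $1/\delta$ and independent of $d$. The degree of the polynomial grows only logarithmically as the horizon shrinks. For log-Lipschitz perturbations of such marginals, which include multimodal Gaussian mixtures, we reach total variation error $\delta$ in time polynomial in $d/\delta$. The proofs rest on a strongly monotone equation on Wiener space that characterizes the Gibbs sampler of the bridge and does not involve the unknown Schrödinger potentials.

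## 1 Introduction

Many tasks in machine learning amount to moving one probability distribution onto another. Diffusion models [SSK+21] carry noise to data, unpaired translation carries one data set to a second, and diffusion samplers carry a simple prior to a law known through its energy. The dimension is large in all these tasks, so a basic theoretical question is how the cost of a method depends on it. For sampling from a single well-conditioned log-concave law, polynomial bounds are classical [Dal17].

The Schrödinger Bridge (SB) is a canonical way to connect two laws $\mu$ and $\nu$. It is the process on $[0,T]$ with these endpoint laws that is closest to Brownian motion in relative entropy, and its endpoint coupling solves entropic optimal transport [Léo14]. In practice it is approximated by Sinkhorn's algorithm or by Markovian fitting, with a neural regression at every step [DTHD21, SDCD23, LCC+25].

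The number of such steps is well understood. For log-concave and weakly log-concave marginals, Sinkhorn's algorithm converges geometrically at a dimension-free rate [CDG23, CCGT24]. This does not bound the running time, because every iterate is a function of $d$ variables. Grids have exponential size, and the guarantees for empirical measures are exponential in $d$ for such marginals. Evaluating the iterates by plain nested Monte Carlo multiplies the cost by a polynomial at each of logarithmically many steps. To our knowledge, the following question was open even for $T=1$ and condition number $2$.

> Given access to the log-densities of $\mu$ and $\nu$, can the Schrödinger Bridge be sampled to accuracy $\delta$ in time polynomial in $d$ and $1/\delta$?

We answer it positively for every fixed $T>0$. Theorem 1 covers strongly log-concave marginals with bounded Hessians, and assumes no further smoothness. Theorem 2 covers their log-Lipschitz perturbations. The main new ingredient is an equation for the Gibbs sampler of the SB coupling (Proposition 1). It involves only the scores of the marginals and one explicit linear operator. We prove that this operator is monotone (Theorem 3), which gives a contraction whose rate depends on neither $d$ nor $T$.

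**Outline of the Paper.** Section 2 presents the problem, the equation and the algorithm. Section 3 states the results and compares them with earlier work. All proofs are in Appendix A.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\Pi(\mu,\nu)$ for the set of couplings. Relative entropy, total variation distance and the 2-Wasserstein distance are denoted by $\mathrm{KL}$, $\mathrm{TV}$ and $\mathscr W_2$. Measures are identified with their Lebesgue densities. Given a filtration $(\mathcal F_t)_{t\ge0}$, we set $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $\bar{\mathbb E}_k=\int_{k-1}^k\mathbb E_t\,\mathrm dt$. We put $r(x)=\sqrt d+|x|$. Running time counts operations on real numbers, including elementary functions and draws of uniform or Gaussian variables.

## 2 Schrödinger Bridge Problem and Multilevel Splitting

**Schrödinger Bridge problem.** Fix $T>0$ and let $\pi^\star$ be the minimizer of

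$$\int\frac{|x-y|^2}{2T}\,\mathrm d\pi+\int\pi\log\pi,\qquad\pi\in\Pi(\mu,\nu).\tag{1}$$

The SB is obtained by drawing $(X,Y)\sim\pi^\star$ and joining the two points by a Brownian bridge [Léo14]. A sampler for $\pi^\star$ therefore gives a sampler for the path, with the same total variation error.

**H1.** The functions $U,V\in\mathrm C^2(\mathbb R^d)$ satisfy $|\nabla U(0)|,|\nabla V(0)|\le\sqrt d$ and, for some $\kappa\ge1$,
$$\kappa^{-1/2}\,\mathrm{Id}\preceq\nabla^2U,\ \nabla^2V\preceq\kappa^{1/2}\,\mathrm{Id}.$$
The gradients $\nabla U$ and $\nabla V$ can be queried at any point.

Only the condition number is a restriction here. If the Hessians lie between $\alpha\,\mathrm{Id}$ and $\beta\,\mathrm{Id}$, a dilation gives the bounds in H1 with $\kappa=\beta/\alpha$ and horizon $T\sqrt{\alpha\beta}$. The condition at the origin is met by running gradient descent and translating each marginal, which changes (1) by a constant.

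Normalize $U,V$ so that $\mu^\circ=e^{-U}$ and $\nu^\circ=e^{-V}$ are probability densities, and let $\pi^\circ$ solve (1) for this pair. For a function $\Psi$, define

$$\mathcal L\Psi(x)=\log\int e^{\langle x,y\rangle/T-\Psi(y)}\mathrm dy,\qquad P_\Psi(x,\mathrm dy)=e^{\langle x,y\rangle/T-\Psi(y)-\mathcal L\Psi(x)}\mathrm dy .$$

The mean of $P_\Psi(x,\cdot)$ is $T\nabla\mathcal L\Psi(x)$. By [Nut21, Theorem 4.2], $\pi^\circ(x,y)=\exp(\langle x,y\rangle/T-\varphi(x)-\psi(y))$ for finite potentials that satisfy, almost everywhere,

$$\varphi=U+\mathcal L\psi,\qquad\psi=V+\mathcal L\varphi.\tag{2}$$

The two conditional laws of $\pi^\circ$ are $P_\psi$ and $P_\varphi$. For $k\in\mathbb Z$, we write $(F_k,\Phi_k)=(U,\varphi)$ if $k$ is even and $(F_k,\Phi_k)=(V,\psi)$ if $k$ is odd.

**An equation for the Gibbs sampler.** Let $\rho\in(0,1)$ solve $\rho^{-1}-\rho=T$, and set

$$\sigma^2=1-\rho^2=\rho T,\qquad\gamma=\kappa^{-1/2},\qquad\Lambda=\frac{1+\rho}{1-\rho},\qquad\theta=\frac{\gamma(1-\rho)}2 .$$

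The Gibbs sampler of $\pi^\circ$ started at $x$ is the chain $W_0=x$, $W_k\sim P_{\Phi_k}(W_{k-1},\cdot)$. It cannot be run directly, since $\varphi$ and $\psi$ are unknown. We will show that, for a suitable Brownian motion $B$, it satisfies

$$W=O+\mathcal Ka,\qquad a_k=W_k-\nabla F_k(W_k),\tag{3}$$

where, for $k\ge1$,

$$O_k=\rho^kx+\sigma\sum_{i=1}^k\rho^{k-i}(B_i-B_{i-1}),\qquad(\mathcal Ka)_k=\sigma^2\sum_{i=1}^k\sum_{j\ge0}\rho^{k-i}(-\rho)^j\,\bar{\mathbb E}_i\,a_{i+j}.\tag{4}$$

The potentials do not appear in (3). Introduce the proximal maps $p_k=(\mathrm{Id}+\nabla F_k)^{-1}$, their reflections $\mathcal N_k=2p_k-\mathrm{Id}$, and the operator $\mathcal C=2\mathcal K-\mathrm{Id}$. With $b=2W-a$, equation (3) is equivalent to

$$b=2O+\mathcal Ca,\qquad a_k=\mathcal N_k(b_k),\qquad W_k=p_k(b_k).\tag{5}$$

This is the fixed-point equation of Peaceman–Rachford splitting [LM79].

**Multilevel splitting.** The operator $\mathcal K$ has a one-sample estimator. Given $k\ge1$ and a path $\omega$, draw independent $I,J$ with $\mathbb P(I=i)=\mathbb P(J=i)=(1-\rho)\rho^i$ for $i\ge0$. If $I<k$, draw $t$ uniformly in $[k-I-1,k-I]$. Let $\omega'$ follow $\omega$ up to time $t$ and continue with fresh Brownian increments, and put $k'=k-I+J$. We call this a *branching step*. When each $a_k$ is a square-integrable functional of the Brownian path and the series in (4) converges absolutely in $\mathrm L^2$,

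$$(\mathcal Ka)_k(\omega)=\mathbb E\big[\Lambda(-1)^J\,\mathbf 1_{I<k}\,a_{k'}(\omega')\big].\tag{6}$$

Algorithm 1 inserts (6) into the multilevel Picard recursion of [HJK+20].

---

**Algorithm 1: Multilevel splitting**

**Input:** $x\in\mathbb R^d$ and $\delta\in(0,1]$. Set
$$M=\Big\lceil\frac{768\Lambda^2}\gamma\Big\rceil,\qquad n_\star=1+\Big\lceil\frac2\gamma\log\frac{85}{\gamma\sqrt\theta\,\delta}\Big\rceil,\qquad m=n_\star+\Big\lceil\frac1\gamma\log\frac{80}\gamma\Big\rceil .$$

**Proximal step.** Let $\hat p_k(b)$ be the result of $m$ iterations of $w\leftarrow w-(\nabla F_k(w)+w-b)/(1+\gamma^{-1})$, started at $0$.

**Procedure $\mathsf a(n,k,\omega)$.** If $n=0$, return $0$. Otherwise compute $b=\mathsf b(n,k,\omega)$ and return $2\hat p_k(b)-b$.

**Procedure $\mathsf b(n,k,\omega)$.** For each $\ell=1,\dots,n-1$, average $M^{n-\ell}$ copies of
$$S_\ell=2\Lambda(-1)^J\mathbf 1_{I<k}\big[\mathsf a(\ell,k',\omega')-\mathsf a(\ell-1,k',\omega')\big]-\big[\mathsf a(\ell,k,\omega)-\mathsf a(\ell-1,k,\omega)\big].$$
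Each copy uses a new branching step from $(k,\omega)$, and each call uses fresh randomness. Return $2O_k(\omega)$ plus the sum of these averages.

**Output:** $\hat Y=\hat p_1(\mathsf b(n_\star,1,B))$, where $B$ is a Brownian motion.

---

Paths are needed at finitely many times only. They are sampled exactly and on demand, by Gaussian conditioning on the values already drawn.

## 3 Main Results

### 3.1 Strongly Log-Concave Setting

**Theorem 1.** *Assume H1 and let $\mu=\mu^\circ$, $\nu=\nu^\circ$. Put*
$$A=2\kappa(1+T^{-1}),\qquad\mathsf p=C\sqrt\kappa\,\log A,$$
*where $C$ is a sufficiently large universal constant. For every $T>0$ and $\delta\in(0,1]$, the following hold.*

*(i) For every $x\in\mathbb R^d$, Algorithm 1 makes at most $(A/\delta)^{\mathsf p}$ gradient queries, and*
$$\mathscr W_2\big(\mathrm{Law}(\hat Y),\,\pi^\star(\cdot\mid x)\big)\le\delta\,(\sqrt d+|x|).$$

*(ii) For every $x$, the entropic map $\int y\,\pi^\star(\mathrm dy\mid x)$ can be estimated with root mean square error $\delta(\sqrt d+|x|)$ using at most $(A/\delta)^{\mathsf p}$ gradient queries.*

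*(iii) Given $X\sim\mu$, one can produce $\hat Y$ with $\mathrm{TV}(\mathrm{Law}(X,\hat Y),\pi^\star)\le\delta$ using at most $(Ad/\delta)^{\mathsf p}$ gradient queries.*

*In each case the expected running time is at most $d$ times the bound on the number of queries.*

**Remark 1.** For fixed $\kappa$, a typical point of either marginal has norm of order $\sqrt d$. Thus $\delta$ is an error per coordinate in (i) and (ii), and the number of queries at this accuracy does not depend on $d$. By (2), part (ii) also gives the gradient of the Schrödinger potential at any prescribed point. The input $X$ in (iii) can itself be generated in polynomial time, up to total variation error $\delta$ [Dal17].

**Remark 2.** No lower bound on $T$ is required. The number of Sinkhorn iterations grows like $1/T$ as $T\to0$, already for Gaussian marginals. The recursion depth $n_\star$ and the exponent $\mathsf p$ grow only like $\log(1/T)$.

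### 3.2 Weakly Log-Concave Setting

We now allow marginals with several modes.

**H2.** We have $\mu\propto e^{-U-h_\mu}$ and $\nu\propto e^{-V-h_\nu}$, where $h_\mu$ and $h_\nu$ are $L$-Lipschitz. The values of $h_\mu$ and $h_\nu$ can be queried at any point.

**Remark 3.** The perturbations need not be bounded or differentiable. A Gaussian mixture $\sum_iw_i\,\mathrm N(m_i,\Sigma)$ has this form, with $U(x)=\langle x,\Sigma^{-1}x\rangle/2$ and $L=\max_i|\Sigma^{-1}m_i|$, whatever the number of components.

**Theorem 2.** *Assume H1 and H2. For every $T>0$ there is a finite $\mathsf p'=\mathsf p'(\kappa,L,T)$, independent of $d$, with the following property. For every $\delta\in(0,1/2]$, an algorithm that receives $X\sim\mu$ returns $\hat Y$ such that*
$$\mathrm{TV}\big(\mathrm{Law}(X,\hat Y),\,\pi^\star\big)\le\delta .$$
*It evaluates $h_\mu$ and $h_\nu$ at most $\delta^{-\mathsf p'}$ times. Its number of gradient queries and its expected running time are at most $(d/\delta)^{\mathsf p'}$.*

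**Remark 4.** The algorithm runs Sinkhorn's iteration with $\pi^\circ$ as reference measure, and samples the conditionals of $\pi^\circ$ by Theorem 1. Equation (3) is used a second time, to show that all the iterates are Lipschitz with one dimension-free constant. The importance weights then have bounded relative variance, so the iterates can be evaluated by a scalar multilevel scheme. No smallness of $L$ is needed.

### 3.3 Related Literature and Our Contribution

Dimension-free geometric convergence of Sinkhorn's algorithm for log-concave and weakly log-concave marginals is proved in [CDG23] for large horizons and in [CCGT24] for all horizons. These results count exact updates of functions. Neural solvers [DTHD21, SDCD23, LCC+25] replace the updates by regressions, with no polynomial bound on the cost of solving them. Sample-based estimators attain parametric rates, but their constants grow exponentially in $d$ [GCB+19, MN19] or in the ratio of the squared diameter to $T$ [RS25]. Under H1, the squared diameter of a typical set is of order $d$. Closed forms are available for Gaussian marginals [JMPC20]. Beigi et al. [BEMN25] ask for transports of small or optimal cost that are computable in time polynomial in the dimension, and they attain the Knothe–Rosenblatt cost for product sources. Multilevel Monte Carlo has also been combined with entropic transport for Bayesian inverse problems [BDJ26]. We know of no earlier bound polynomial in $d$ and $1/\delta$ for either of our two classes.

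Several of our tools come from other work. The representation of one law by a martingale drift is due to Föllmer [Föl85]; see also [Leh13]. The telescoping argument in Theorem 3 is a discrete relative of the monotonicity method for forward–backward equations [HP95]. The contraction of reflected proximal maps is standard [LM79, GB17]. Multilevel Monte Carlo [Gil08] was extended to nonlinear fixed points in [HJK+20], to iterated nested expectations in [BJK20], and to Bellman equations in [BJKK23]. On-demand evaluation of first-order methods appears in multistage stochastic programming [ZJ25]. Lemma 4 follows the argument of [CCGT24]. Our contribution is equation (3), its monotonicity uniformly in $d$ and $T$, and the two complexity bounds that follow from it.

## 4 Conclusion

Schrödinger Bridges between well-conditioned log-concave laws, and between their log-Lipschitz perturbations, can be sampled in polynomial time at every fixed horizon. The exponents are large and depend on $\kappa$, $L$ and $T$, so the algorithms are not meant for practical use. They also need access to the log-densities, and Theorem 2 needs the decomposition in H2. We leave open whether the exponent can be made universal.

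## A Proof of the Main Results

Assumption H1 is in force throughout.

### A.1 Preliminaries on Functional Inequalities

Let $\zeta\propto e^{-\Psi-g}$, where $\Psi$ is $\gamma$-strongly convex and $g$ is $L$-Lipschitz. Then $\zeta$ satisfies the log-Sobolev inequality
$$\mathrm{KL}(\xi|\zeta)\le\frac c2\int\Big|\nabla\log\frac{\mathrm d\xi}{\mathrm d\zeta}\Big|^2\mathrm d\xi$$
with a constant $c=c(\gamma,L)$ that does not depend on $d$. See [AS94], and [BP24] for an explicit value. When $g=0$ one can take $c=1/\gamma$. The inequality implies [BGL14] that, for all laws $\xi$ and Lipschitz functions $f$,

$$\mathrm{Cov}(\zeta)\preceq c\,\mathrm{Id},\qquad\mathscr W_2^2(\xi,\zeta)\le2c\,\mathrm{KL}(\xi|\zeta),\qquad\int e^{f-\int f\mathrm d\zeta}\,\mathrm d\zeta\le e^{c\,\mathrm{Lip}(f)^2/2}.\tag{7}$$

**Lemma 1.** *The potentials have versions for which (2) holds everywhere and*
$$\gamma\,\mathrm{Id}\preceq\nabla^2\varphi,\ \nabla^2\psi\preceq\Gamma\,\mathrm{Id},\qquad\Gamma=(1+T^{-2})/\gamma .$$
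*Moreover, $\int r\,\mathrm d\mu^\circ$ and $\int r\,\mathrm d\nu^\circ$ are at most $3\sqrt{\kappa d}$.*

*Proof.* The functions $\mathcal L\psi$ and $\mathcal L\varphi$ are convex and finite almost everywhere, hence finite everywhere. As log-Laplace transforms, they are then smooth. Redefine $\varphi,\psi$ by the right-hand sides of (2), so that both are $\gamma$-strongly convex. By (7),
$$\nabla^2\mathcal L\psi(x)=T^{-2}\,\mathrm{Cov}(P_\psi(x,\cdot))\preceq(\gamma T^2)^{-1}\mathrm{Id},$$
and likewise for $\varphi$. This proves the upper bound.

For $X\sim\mu^\circ$, integration by parts gives $d=\mathbb E\langle\nabla U(X),X\rangle\ge\gamma\,\mathbb E|X|^2-\sqrt d\,\mathbb E|X|$. Hence $\mathbb E|X|^2\le4d/\gamma^2$. The same holds for $\nu^\circ$. ∎

### A.2 Representation of the Gibbs Sampler

We prove (3) for a slightly larger class of chains, which Theorem 2 needs. Call a sequence $(\Psi_k)_{k\ge1}$ *admissible* if each $\Psi_k-\Phi_k$ is Lipschitz, $\Psi_k=\Phi_k$ for all large $k$, and

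$$\Psi_k=F_k+z_k+\mathcal L\Psi_{k+1}\tag{8}$$

for Lipschitz functions $z_k$. By (2), the sequence $(\Phi_k)$ is admissible with $z_k=0$. Gradients of Lipschitz functions will only be evaluated at random variables that have densities.

**Proposition 1.** *Let $(\Psi_k)$ be admissible, and let $W_0=x$, $W_k\sim P_{\Psi_k}(W_{k-1},\cdot)$. Then $\sup_k\mathbb E|W_k|^2<\infty$. On an extension of the probability space, there are a filtration $(\mathcal F_t)$ and an $(\mathcal F_t)$-Brownian motion $B$ such that $W_k$ is $\mathcal F_k$-measurable and*
$$W=O+\mathcal Ka,\qquad a_k=W_k-\nabla F_k(W_k)-\nabla z_k(W_k).$$

*Proof.* **Step 1: moments.** In this step, $C'$ denotes finite constants that may depend on $d$ and on the sequence. For $Y\sim P_{\Psi_k}(w,\cdot)$, integration by parts gives $\mathbb E\langle\nabla\Psi_k(Y)-w/T,Y\rangle=d$. Since $\langle\nabla\Psi_k(y),y\rangle\ge\gamma|y|^2-C'|y|$, we get $\mathbb E|Y|^2\le C'(1+|w|^2)$. Hence every $W_k$ is square integrable.

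All the log-densities involved grow at most quadratically, so $\mathrm{KL}(P_{\Phi_k}(w,\cdot)\,|\,e^{-F_k})\le C'(1+|w|^2)$. By convexity, $\mathrm{KL}(\mathrm{Law}(W_k)\,|\,e^{-F_k})$ is finite for large $k$. It is eventually nonincreasing by data processing, because $P_{\Phi_k}$ maps $e^{-F_{k-1}}$ to $e^{-F_k}$. The transport inequality in (7) now gives the uniform bound.

**Step 2: Föllmer's representation of one transition.** Put $\xi_k=(W_k-\rho W_{k-1})/\sigma$. Let $\beta^1,\beta^2,\dots$ be independent standard Brownian bridges on $[0,1]$, independent of the chain, and set $\Theta^k_s=s\xi_k+\beta^k_s$. For $s\in[0,1]$, let $\mathcal F_{k-1+s}$ be generated by $\Theta^1,\dots,\Theta^{k-1}$ and $(\Theta^k_u)_{u\le s}$.

Given $\mathcal F_{k-1}$, the variable $\xi_k$ has density $e^{H}$ with respect to the standard Gaussian law, where
$$H(\xi)=\frac\sigma T\langle W_{k-1},\xi\rangle-\Psi_k(\rho W_{k-1}+\sigma\xi)+\frac{|\xi|^2}2+\text{const}.$$
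Since $\sigma^2/T=\rho$, we have $\sigma\nabla H(\xi_k)=R_k$, where $R_k:=W_k-\sigma^2\nabla\Psi_k(W_k)$.

The conditional law of $\Theta^k$ is Wiener measure reweighted by $e^{H(\Theta^k_1)}$. For $s<1$, the density of $\xi_k$ given $\mathcal F_{k-1+s}$ is therefore proportional to $\exp\big(H(\xi)-|\xi-\Theta^k_s|^2/(2(1-s))\big)$. This density has Gaussian tails, and integration by parts yields
$$\mathbb E_{k-1+s}\Big[\frac{\xi_k-\Theta_s^k}{1-s}\Big]=\mathbb E_{k-1+s}\nabla H(\xi_k)=\sigma^{-1}\mathbb E_{k-1+s}R_k .$$

In the filtration enlarged by $\xi_k$, the process $\Theta^k$ is a Brownian motion with the integrable drift $(\xi_k-\Theta^k_s)/(1-s)$. The innovation theorem [LS01, Section 7.4] says that subtracting the conditional expectation of this drift leaves a Brownian motion in the smaller filtration. Thus
$$B_{k-1+s}-B_{k-1}:=\Theta_s^k-\sigma^{-1}\int_0^s\mathbb E_{k-1+u}R_k\,\mathrm du$$
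defines an $(\mathcal F_t)$-Brownian motion. At $s=1$ we obtain

$$W_k=\rho W_{k-1}+\sigma(B_k-B_{k-1})+\bar{\mathbb E}_kR_k.\tag{9}$$

**Step 3: eliminating the potentials.** Differentiating (8) gives
$$\nabla\Psi_k(W_k)=(\nabla F_k+\nabla z_k)(W_k)+T^{-1}\mathbb E_kW_{k+1}.$$
By (9), $\mathbb E_kW_{k+1}=\rho W_k+\mathbb E_kR_{k+1}$. Substituting both identities in the definition of $R_k$, we find

$$R_k=\sigma^2a_k-\rho\,\mathbb E_kR_{k+1}.\tag{10}$$

The $R_k$ are bounded in $\mathrm L^2$ by Step 1. Iterating (10) gives $R_k=\sigma^2\sum_{j\ge0}(-\rho)^j\mathbb E_ka_{k+j}$. Inserting this in (9) and solving the recursion proves the claim. ∎

### A.3 Contractivity Properties of the Splitting

Fix a filtered probability space that carries a Brownian motion $B$ for its filtration. Write $(X,Y)=\mathbb E\langle X,Y\rangle$ and $\|X\|_2^2=(X,X)$. Let $\mathcal H$ be the Hilbert space of sequences $(a_k)_{k\ge1}$, with $a_k$ measurable for $\mathcal F_k$, that have finite norm $\|a\|$ for the inner product
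$$[a,a']=\sum_{k\ge1}w_k\,(a_k,a'_k),\qquad w_k=(1-\theta)^{k-1}.$$

For nonnegative numbers $\alpha_k$, and $I,J$ as in a branching step, the inequality $w_k\le(1-\theta)^{-J}w_{k-I+J}$ gives

$$\sum_kw_k\,\mathbb E\big[\mathbf 1_{I<k}\,\alpha_{k-I+J}\big]\le\mathbb E\big[(1-\theta)^{-J}\big]\sum_kw_k\alpha_k\le2\sum_kw_k\alpha_k.\tag{11}$$

Indeed, $\mathbb E(1-\theta)^{-J}=(1-\rho)(1-\theta)/(1-\rho-\theta)$ and $\theta\le(1-\rho)/2$. Apply (11) with $\alpha_k=\|a_k\|_2^2$. Together with Jensen's inequality, it shows that the series in (4) converges absolutely for $a\in\mathcal H$, and that $\|\mathcal Ka\|\le\sqrt2\Lambda\|a\|$. This bound is of order $1/T$ for small $T$. The next result removes that dependence.

**Theorem 3.** *For every $a\in\mathcal H$,*
$$[a,\mathcal Ka]\ge(1-\gamma/2)\,\|\mathcal Ka\|^2.$$
*Consequently $\|\mathcal K\|\le2$ and $\|\mathcal C\|\le c_\gamma:=(2+\gamma)/(2-\gamma)$.*

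*Proof.* Let $Z=\mathcal Ka$, $Z_0=0$ and $R_k=\sigma^2\sum_{j\ge0}(-\rho)^j\mathbb E_ka_{k+j}$. Then (10) holds, and
$$D_k:=Z_k-\rho Z_{k-1}=\bar{\mathbb E}_kR_k .$$
Jensen's inequality gives $(R_k,D_k)=\int_{k-1}^k\|\mathbb E_tR_k\|_2^2\,\mathrm dt\ge\|D_k\|_2^2$. Since $Z_{k-1}$ is $\mathcal F_{k-1}$-measurable, we also have $(R_k,Z_{k-1})=(D_k,Z_{k-1})$. Therefore
$$(R_k,Z_k)\ge(D_k,Z_k),\qquad(R_{k+1},Z_k)=(D_{k+1},Z_k).$$
Put $s_k=(Z_k,Z_{k+1})$, so that $s_0=0$. By (10),
$$\sigma^2(a_k,Z_k)=(R_k,Z_k)+\rho(R_{k+1},Z_k)\ge(D_k+\rho D_{k+1},Z_k)=\sigma^2\|Z_k\|_2^2+\rho(s_k-s_{k-1}).$$
Multiply by $w_k/\sigma^2$ and sum by parts. All the sums converge absolutely because $Z\in\mathcal H$. With the Cauchy–Schwarz inequality, we get
$$[a,Z]\ge\|Z\|^2+\frac\theta T\sum_kw_ks_k\ge\Big(1-\frac\theta{T\sqrt{1-\theta}}\Big)\|Z\|^2 .$$
As $T\ge2(1-\rho)$ and $\theta\le1/2$, the subtracted term is at most $\gamma/2$. This proves the first claim, and hence $\|Z\|\le\|a\|/(1-\gamma/2)$. Finally,
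$$\|2Z-a\|^2=\|a\|^2+4\|Z\|^2-4[a,Z]\le\|a\|^2+2\gamma\|Z\|^2\le c_\gamma^2\|a\|^2.\qquad∎$$

The Jacobian of $\mathcal N_k$ is $(\mathrm{Id}-\nabla^2F_k)(\mathrm{Id}+\nabla^2F_k)^{-1}$, evaluated at $p_k$. So $\mathcal N_k$ is Lipschitz with constant $q=(1-\gamma)/(1+\gamma)$. Since $\operatorname{artanh}'\ge1$,

$$q\,c_\gamma=\exp\big(2\operatorname{artanh}(\gamma/2)-2\operatorname{artanh}\gamma\big)\le e^{-\gamma}.\tag{12}$$

For $\gamma=1$ we have $q=0$, and the bound is trivial.

**Proposition 2.** *System (3), equivalently (5), has a unique solution $(W^\circ,a^\circ,b^\circ)$ in $\mathcal H$. It satisfies $W^\circ_1\sim P_\psi(x,\cdot)$ and*
$$\max\{\|a^\circ\|,\|W^\circ\|\}\le\mathsf D:=\frac{17\,r(x)}{\gamma\sqrt\theta}.$$

*Proof.* By (12), the map $a\mapsto\mathcal N(2O+\mathcal Ca)$ is a contraction of $\mathcal H$. This gives existence and uniqueness.

Conditioning a functional of $B$ on $\mathcal F_t$ integrates out the increments after time $t$. The Picard iterates started at $0$ are therefore fixed measurable functionals of $B$, and the law of $W^\circ$ does not depend on the filtered space. On the space given by Proposition 1 for $\Psi_k=\Phi_k$, the Gibbs sampler is a solution. Hence $W^\circ_1\sim P_\psi(x,\cdot)$.

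The map $p_k$ is 1-Lipschitz and $p_k(\nabla F_k(0))=0$, so $|\mathcal N_k(0)|\le2\sqrt d$. Also $\|O_k\|_2\le r(x)$ and $\sum_kw_k=1/\theta$. It follows that $\|a^\circ\|\le4r(x)/\sqrt\theta+e^{-\gamma}\|a^\circ\|$, whence $\|a^\circ\|\le8r(x)/(\gamma\sqrt\theta)$. Finally, $\|W^\circ\|\le\|O\|+2\|a^\circ\|\le\mathsf D$. ∎

### A.4 Proof of Theorem 1

**Error of Algorithm 1.** We work on Wiener space, enlarged by the independent randomness of the algorithm. Norms now average over this randomness as well. Set
$$e_n=\|\mathsf a(n,\cdot,B)-a^\circ\|,\qquad f_n=\|\mathsf b(n,\cdot,B)-b^\circ\|,\qquad\lambda=e^{-\gamma/2}.$$
We show by induction that $e_n\le\mathsf D\lambda^n$ for $0\le n\le n_\star$. The case $n=0$ is Proposition 2. Let $n\ge1$, and assume the bound for smaller indices.

For $\ell<n$, let $\bar a^\ell_k$ be the mean of $\mathsf a(\ell,k,B)$ given $B$. A call with index $k$ reads its path only on $[0,k]$, because the branching time is at most $k$. Thus $\bar a^\ell\in\mathcal H$, and $\|\bar a^\ell-a^\circ\|\le e_\ell$ by Jensen's inequality. By (6), the mean of $S_\ell$ given $B$ is $\mathcal C(\bar a^\ell-\bar a^{\ell-1})$. The sum over $\ell$ telescopes, so $\mathsf b(n,\cdot,B)$ has conditional mean $2O+\mathcal C\bar a^{n-1}$.

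Given $(I,J,t)$, the branched path is again a Brownian motion. By (11), $S_\ell$, viewed as a sequence in $k$, satisfies
$$\|S_\ell\|\le(2\sqrt2\Lambda+1)(e_\ell+e_{\ell-1})\le4\Lambda(e_\ell+e_{\ell-1}).$$
All the copies are independent given $B$. The bias–variance decomposition and Theorem 3 give
$$f_n^2\le c_\gamma^2e_{n-1}^2+16\Lambda^2\sum_{\ell=1}^{n-1}\frac{(e_\ell+e_{\ell-1})^2}{M^{n-\ell}}\le\mathsf D^2\lambda^{2(n-1)}\Big(c_\gamma^2+64\Lambda^2\sum_{j\ge1}(3/M)^j\Big),$$
where we used $\lambda^{-2}\le3$. The last term in the bracket is at most $384\Lambda^2/M\le\gamma/2$. Since $1\le c_\gamma\le3$,

$$f_n\le c_\gamma e^{\gamma/4}\,\mathsf D\lambda^{n-1}\le4\mathsf D\lambda^{n-1}.\tag{13}$$

Each iteration of the proximal step contracts by the factor $1-\gamma$. Hence $|\hat p_k(b)-p_k(b)|\le e^{-\gamma m}|p_k(b)|$, and our choice of $m$ gives $e^{-\gamma m}\le\gamma\lambda^n/80$. For $\mathsf b=\mathsf b(n,\cdot,B)$ we have $\|p(\mathsf b)\|\le\|W^\circ\|+f_n\le5\mathsf D$. Therefore

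$$\|\hat p(\mathsf b)-p(\mathsf b)\|\le\gamma\mathsf D\lambda^n/16.\tag{14}$$

Combining (12), (13) and (14),
$$e_n\le qf_n+\gamma\mathsf D\lambda^n/8\le\big(e^{-\gamma/4}+\gamma/8\big)\mathsf D\lambda^n\le\mathsf D\lambda^n .$$
This completes the induction. Since $w_1=1$, bounds (13) and (14) at $n=n_\star$ give
$$\|\hat Y-W^\circ_1\|_2\le5\mathsf D\lambda^{n_\star-1}\le\delta\,r(x).$$
By Proposition 2, this is the error bound in (i).

**Cost of Algorithm 1.** Let $Q_n$ be the largest possible number of calls to $\mathsf a$ generated by one call at level $n$, including that call. Then $Q_0=1$ and
$$Q_n\le1+2\sum_{\ell=1}^{n-1}M^{n-\ell}(Q_\ell+Q_{\ell-1}).$$
By induction, $Q_n\le(6M)^n$. The algorithm therefore makes at most $m(6M)^{n_\star}$ gradient queries. From $(1-\rho)^{-1}\le1+2/T$ we get $\Lambda,\theta^{-1}\le2A$. Hence $\log(6M)=O(\log A)$, and both $n_\star$ and $m$ are $O(\sqrt\kappa\log(A/\delta))$. This proves the query bound.

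Store a branched path as a pointer to its parent, a branching time and a fresh Brownian motion. One value of a path then involves at most $n_\star+1$ Brownian motions. A call with index $k$ reads $k$ values, and $k-1$ is bounded by a sum of at most $n_\star$ copies of $J$. The expected running time is thus at most $d$ times a fixed polynomial in $m(6M)^{n_\star}$ and $\Lambda$. Increasing $C$ completes the proof of (i).

**Proof of (ii).** Average $N=\lceil4/(\gamma\delta^2)\rceil$ independent outputs of accuracy $\delta/2$, each coupled with an exact sample. By (7), the root mean square error is at most $\delta r(x)/2+\sqrt{d/(\gamma N)}\le\delta r(x)$.

**Proof of (iii).** Fix $\eta\in(0,1]$ and put $s=\eta/\sqrt{\Gamma d}$. Run Algorithm 1 with accuracy $\eta s/\sqrt d$, and return $\hat Y+sZ$ with $Z$ an independent standard Gaussian.

Two Gaussian laws with covariance $s^2\mathrm{Id}$ and means $y,y'$ are within $|y-y'|/(2s)$ in total variation. So the laws of $\hat Y+sZ$ and $W_1^\circ+sZ$ are within $\eta r(x)/(2\sqrt d)$.

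The score of $P_\psi(x,\cdot)$ has mean zero and is $\Gamma$-Lipschitz by Lemma 1. The translate of this law by a vector $v$ therefore has relative entropy at most $\Gamma|v|^2/2$ with respect to it. By Pinsker's inequality, the laws of $W_1^\circ+sZ$ and $W_1^\circ$ are within $s\sqrt{\Gamma d}/2=\eta/2$. Altogether,

$$\mathrm{TV}\big(\mathrm{Law}(\hat Y+sZ),\,P_\psi(x,\cdot)\big)\le\eta\,r(x)/\sqrt d\qquad\text{for every }x.\tag{15}$$

Since $\Gamma\le A^2$, the cost is $(Ad/\eta)^{O(\sqrt\kappa\log A)}$, uniformly in $x$. To conclude, take $\eta=\delta/(3\sqrt\kappa)$ and integrate (15) against $\mu$ using Lemma 1. ∎

### A.5 Sinkhorn's Iteration Around a Log-Concave Bridge

We now assume H2 as well. Constants denoted by $C'$ depend only on $(\kappa,L,T)$. Add constants to $h_\mu,h_\nu$ so that $\mu=e^{-h_\mu}\mu^\circ$ and $\nu=e^{-h_\nu}\nu^\circ$. The log-Sobolev inequality gives

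$$\mathrm{KL}(\mu|\mu^\circ),\ \mathrm{KL}(\nu|\nu^\circ)\le L^2/(2\gamma).\tag{16}$$

Write $(h_n,\mu_n)=(h_\mu,\mu)$ for even $n$ and $(h_n,\mu_n)=(h_\nu,\nu)$ for odd $n$. We regard $x$ as the even variable and $y$ as the odd one. Set $g_n=0$ for $n\le0$, and

$$g_n(w)=h_n(w)+\log\int e^{-g_{n-1}(v)}\,P_{\Phi_{n-1}}(w,\mathrm dv),\qquad n\ge1.\tag{17}$$

**Lemma 2.** *Every $g_n$ is Lipschitz with constant $L'=L+2L/(T\gamma\sqrt\theta)$.*

*Proof.* We use induction on $n\ge1$. We treat even $n$; for odd $n$, exchange the roles of the two marginals in Sections A.2 and A.3. Equation (17) can be written as

$$g_n=h_n+\mathcal L(\Phi_{n-1}+g_{n-1})-\mathcal L\Phi_{n-1}.\tag{18}$$

By (2), (18) and the induction hypothesis, the sequence $\Psi_k=\Phi_k+g_{n-k}$ is admissible, with $z_k=h_k\mathbf 1_{k<n}$.

Fix $x$. Let $W,a$ be given by Proposition 1 for this sequence, and let $W^\circ,a^\circ$ be given by Proposition 2 on the same filtered space. Then $Z:=W-W^\circ=\mathcal K(a-a^\circ)$, and
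$$a_k-a^\circ_k=Z_k-\big(\nabla F_k(W_k)-\nabla F_k(W^\circ_k)\big)-\nabla z_k(W_k).$$
Theorem 3, the strong convexity of $F_k$ and the bound $|\nabla z_k|\le L$ give
$$(1-\gamma/2)\|Z\|^2\le[a-a^\circ,Z]\le(1-\gamma)\|Z\|^2+L\theta^{-1/2}\|Z\| .$$
Hence $\|Z\|\le2L/(\gamma\sqrt\theta)$. By (18), the function $g_n-h_n$ is smooth, and its gradient at $x$ is $\mathbb E[Z_1]/T$. Since $|\mathbb EZ_1|\le\|Z\|$, the claim follows. ∎

The law $P_{\Phi_n}(w,\cdot)$ is $\gamma$-strongly log-concave. For $Y$ drawn from it, Lemma 2, (7) and Jensen's inequality give

$$\mathbb E\,e^{-2g_n(Y)}\le\chi\,\big(\mathbb E\,e^{-g_n(Y)}\big)^2,\qquad\chi:=e^{2L'^2/\gamma}.\tag{19}$$

**Lemma 3.** *There is $K=K(\chi)$ with the following property. For all $n\ge0$, $\eta\in(0,1]$ and $w\in\mathbb R^d$, the value $g_n(w)$ can be estimated within $\eta$, with probability at least $3/4$, at cost $K^n\eta^{-4}$. Here the cost counts evaluations of $h_\mu,h_\nu$ and exact draws from $P_\varphi,P_\psi$.*

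*Proof.* The case $n=0$ is trivial. Assume the claim for $n-1$, and write $g=g_{n-1}$.

Let $\eta_\ell=2^\ell\eta/16$ and $N_\ell=\lceil36\chi\,8^\ell\rceil$ for $0\le\ell\le\ell_\star$, where $\ell_\star$ is determined by $1/2<\eta_{\ell_\star}\le1$. Let $G_\ell(y)$ be the median of $O(\log N_\ell)$ independent estimates of $g(y)$ of accuracy $\eta_\ell$. By Hoeffding's inequality, we can arrange that
$$\mathbb P\big(|G_\ell(y)-g(y)|>\eta_\ell\big)\le2^{-\ell}/(32N_\ell)\qquad\text{for all }y.$$
Draw independent $Y_{\ell,i}\sim P_{\Phi_{n-1}}(w,\cdot)$. With fresh randomness in each call and the convention $e^{-G_{\ell_\star+1}}=0$, set
$$\hat Z=\sum_{\ell=0}^{\ell_\star}\frac1{N_\ell}\sum_{i=1}^{N_\ell}\Big(e^{-G_\ell(Y_{\ell,i})}-e^{-G_{\ell+1}(Y_{\ell,i})}\Big).$$
Return $h_n(w)+\log\hat Z$ if $\hat Z>0$, and $0$ otherwise.

For the analysis, clip every value $G_\ell(y)$ to $[g(y)-\eta_\ell,\,g(y)+\eta_\ell]$, and call the resulting sum $\tilde Z$. The estimator $G_\ell$ is called at most $2N_\ell$ times, so $\mathbb P(\tilde Z\ne\hat Z)\le1/8$.

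Let $Z=\int e^{-g}\,\mathrm dP_{\Phi_{n-1}}(w,\cdot)$. After clipping, $|e^{-G_\ell}-e^{-g}|\le2\eta_\ell e^{-g}$. The expectations telescope, so $|\mathbb E\tilde Z-Z|\le2\eta_0Z=\eta Z/8$. Each summand of level $\ell$ is at most $6\eta_\ell e^{-g(Y_{\ell,i})}$ in absolute value. This includes $\ell=\ell_\star$, since $\eta_{\ell_\star}>1/2$. By (19),
$$\mathrm{Var}(\tilde Z)\le Z^2\sum_\ell\frac{36\chi\,\eta_\ell^2}{N_\ell}\le\frac{\eta^2Z^2}{128}.$$
By Chebyshev's inequality, $|\tilde Z-\mathbb E\tilde Z|\le\eta Z/4$ with probability at least $7/8$. So with probability at least $3/4$ we have $|\hat Z/Z-1|\le\eta/2$, and then $|\log\hat Z-\log Z|\le\eta$.

The cost is at most
$$1+\sum_{\ell\le\ell_\star}N_\ell+\sum_{\ell\le\ell_\star}O(N_\ell\log N_\ell)\,K^{n-1}\eta_\ell^{-4}=O(\chi\log(2\chi))\,K^{n-1}\eta^{-4},$$
because $\sum_\ell(\ell+1)8^\ell16^{-\ell}<\infty$. It suffices to take $K$ equal to a large universal multiple of $\chi\log(2\chi)$. ∎

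For $n\ge1$, let $\pi_n=e^{-g_n-g_{n-1}}\pi^\circ$, where each function is evaluated at the variable of its own parity. By (17), $\pi_n$ is a probability measure whose marginal of parity $n$ is $\mu_n$. Call its other marginal $\zeta_n$. Again by (17),

$$\frac{\mathrm d\pi_{n+1}}{\mathrm d\pi_n}=e^{g_{n-1}-g_{n+1}}=\frac{\mathrm d\mu_{n+1}}{\mathrm d\zeta_n}.\tag{20}$$

The next proof specializes the argument of [CCGT24] to these iterates.

**Lemma 4.** *For $n\ge2$, we have $\mathrm{KL}(\pi^\star|\pi_n)\le C'e^{-n/C'}$.*

*Proof.* The function $\log\pi_n-\langle x,y\rangle/T$ is the sum of a function of $x$ and a function of $y$, both of at most quadratic growth. On $\Pi(\mu,\nu)$, the functional $\mathrm{KL}(\cdot|\pi_n)$ therefore differs from (1) by a finite constant. So $\pi^\star$ minimizes it, and $\Delta_n:=\mathrm{KL}(\pi^\star|\pi_n)$ is finite. By (20),

$$\Delta_n-\Delta_{n+1}=\mathrm{KL}(\mu_{n+1}|\zeta_n)=\mathrm{KL}(\pi_{n+1}|\pi_n).\tag{21}$$

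Under $\pi_n$, the conditional law of the variable of parity $n$ given the other is $\mathsf Q=P_{\Phi_n+g_n}$. By Lemma 2, the laws $\mathsf Q(w,\cdot)$, $\mu$ and $\nu$ all satisfy (7) with $c=c(\gamma,L')$. In particular, $\nabla^2\mathcal L(\Phi_n+g_n)\preceq cT^{-2}\mathrm{Id}$. Relative entropy between two of the laws $\mathsf Q(w,\cdot)$ is a Bregman divergence of this function, so
$$\mathrm{KL}\big(\mathsf Q(w',\cdot)\,|\,\mathsf Q(w,\cdot)\big)\le\frac{c\,|w-w'|^2}{2T^2}.$$

Draw $(w,w')$ from a $\mathscr W_2$-optimal coupling of $\mu_{n+1}$ and $\zeta_n$, and then draw $v\sim\mathsf Q(w',\cdot)$. The law $\pi'$ of $(w,v)$ has marginals $\mu_{n+1}$ and $\mu_n$. By the minimality of $\pi^\star$, the chain rule and convexity,
$$\Delta_n\le\mathrm{KL}(\pi'|\pi_n)\le\mathrm{KL}(\mu_{n+1}|\zeta_n)+\frac c{2T^2}\mathscr W_2^2(\mu_{n+1},\zeta_n).$$
With (21), this gives

$$\Delta_{n+1}\le\frac c{2T^2}\mathscr W_2^2(\mu_{n+1},\zeta_n).\tag{22}$$

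For $n=1$, we have $\mathrm{KL}(\zeta_1|\mu^\circ)\le\mathrm{KL}(\pi_1|\pi^\circ)=\mathrm{KL}(\nu|\nu^\circ)$. By (7) and (16), both $\zeta_1$ and $\mu$ are within $L/\gamma$ of $\mu^\circ$ in $\mathscr W_2$. Hence $\Delta_2\le C'$.

For $n\ge2$, the law $\mu_{n+1}$ is a marginal of $\pi_{n-1}$. By (7), data processing and (21),
$$\mathscr W_2^2(\mu_{n+1},\zeta_n)\le2c\,\mathrm{KL}(\zeta_n|\mu_{n+1})\le2c\,\mathrm{KL}(\pi_n|\pi_{n-1})\le2c\,(\Delta_{n-1}-\Delta_{n+1}).$$
Inserting this in (22) gives $\Delta_{n+1}\le\frac{c^2}{c^2+T^2}\Delta_{n-1}$. Since $\Delta_n$ is nonincreasing, the lemma follows. ∎

### A.6 Proof of Theorem 2

By Lemma 4 and Pinsker's inequality, there is an even $n$ with $2\le n\le C'\log(1/\delta)$ such that $\mathrm{TV}(\pi_n,\pi^\star)\le\delta/5$. The first marginal of $\pi_n$ is $\mu$. Its conditional law given $x$ is proportional to $e^{-g_{n-1}(y)}P_\psi(x,\mathrm dy)$.

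**The algorithm with exact draws.** Given $X$, draw $N=\lceil25\chi/\delta^2\rceil$ independent points $Y_i\sim P_\psi(X,\cdot)$. Estimate each $g_{n-1}(Y_i)$ by the median $\hat g_i$ of $O(\log(N/\delta))$ runs of Lemma 3 with $\eta=\delta/20$. With probability at least $1-\delta/5$, all $N$ estimates are accurate to $\eta$. Output $Y_i$ with probability proportional to $e^{-\hat g_i}$.

The normalizing constants of $h_\mu,h_\nu$ need not be known. Changing them adds a constant to each $g_n$, which affects neither the proof of Lemma 3 nor the normalized weights.

To bound the error, condition on $X$ and first use the exact weights $u_i=e^{-g_{n-1}(Y_i)}/\mathbb E\,e^{-g_{n-1}(Y_1)}$. Let $\bar u$ be their average. For every Borel set $E$,
$$\Big|\frac{\sum_iu_i\mathbf 1_E(Y_i)}{\sum_iu_i}-\frac1N\sum_iu_i\mathbf 1_E(Y_i)\Big|\le|1-\bar u| .$$
The second term on the left has mean $\pi_n(E\mid X)$. By (19), $\mathbb E|1-\bar u|\le\sqrt{\chi/N}\le\delta/5$. Errors of size $\eta$ in the log-weights change the law of the selected index by at most $e^{2\eta}-1\le\delta/5$ in total variation. Adding the four errors, the law of the output pair is within $4\delta/5$ of $\pi^\star$.

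The number of draws and evaluations is
$$N_{\mathrm{tot}}=O\big(N\log(N/\delta)\,K^n\eta^{-4}\big)\le\delta^{-C'}.$$

**Replacing the exact draws.** The recursion tree has a deterministic shape, and each point in it is drawn from $P_\varphi$ or $P_\psi$ started at its parent. With exact draws, every point $w$ of the tree is therefore a state of the Gibbs sampler of $\pi^\circ$ started from $\mu$. By data processing, (16) and (7), its law is within $L/\gamma$ of $\mu^\circ$ or $\nu^\circ$ in $\mathscr W_2$. Lemma 1 then gives $\mathbb E\,r(w)\le C'\sqrt d$.

Now replace each exact draw by the sampler (15), or by its analogue for $P_\varphi$, run with parameter $\eta'$. Couple the two executions draw by draw, maximally for as long as they agree. The probability that they ever differ is at most
$$\sum_{\text{draws}}\eta'\,\mathbb E\,r(w)/\sqrt d\le C'N_{\mathrm{tot}}\,\eta',$$
where $w$ is the starting point of the draw in the exact execution. This is at most $\delta/5$ for $\eta'=\delta/(5C'N_{\mathrm{tot}})$, so the total error is at most $\delta$.

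Each of the at most $\delta^{-C'}$ draws costs $(Ad/\eta')^{O(\sqrt\kappa\log A)}$ in gradient queries and in expected time. The remaining work is polynomial in $N_{\mathrm{tot}}$ and $d$. The total is at most $(d/\delta)^{\mathsf p'}$, with $\mathsf p'$ depending only on $\kappa$, $L$ and $T$. ∎
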